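# A Minimax Law of the Iterated Logarithm for Distributed Zero-Order Optimization with One-Point Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents that minimize a smooth, strongly convex average of local functions on $\mathbb R^d$, using one noisy function value per agent and iteration. Mhanna and Assaad (2022) showed that one-point gradient tracking converges almost surely, with mean-square error $O(1/\sqrt k)$, provided that its iterates stay bounded. We modify their method, remove this proviso, and determine the optimal almost sure rate. On every connected network, and with noise of finite variance $\sigma^2$, each agent's estimate satisfies
$$\limsup_{k\to\infty}\sqrt{\frac{nk}{2\log\log k}}\;\|\hat x_{i,k}-x^*\|^2\le\frac{\sigma\sqrt d}{c_*}\quad\text{almost surely,}$$
where $c_*$ is an explicit function of the curvature bounds. No method, even a centralized one, has a better worst-case rate. The constant is optimal up to a universal factor whenever the condition number is at most $d$. As $d\to\infty$, it is exactly optimal for sector-bounded objectives, and optimal within a factor $1.09$ for smooth strongly convex ones. For the latter class we also find the exact constant when estimates are needed only at sparse checkpoints. A second tuning gives an explicit mean-square bound of order $d\sigma/\sqrt{nk}$.

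## 1. Introduction

In zero-order (ZO) optimization, a method sees noisy values of the objective and never its gradient. One-point feedback is the most restrictive form of this model: the environment changes between queries, so noise cannot be cancelled by taking differences. In a network, each agent moreover sees only its own part of the objective.

The expected error in this problem is known to be of order $1/\sqrt k$. However, an algorithm is run once, and an expectation does not describe the worst excursions of that run. We ask how fast a single run can be guaranteed to converge.

### 1.1 Problem Description

Agents $i=1,\dots,n$ communicate over a graph and seek the minimizer $x^*$ of
$$\mathcal F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad x\in\mathbb R^d.$$
At iteration $k$, agent $i$ chooses one point $z_{i,k}$ and observes
$$Y_{i,k}=F_i(z_{i,k})+\xi_i(z_{i,k},S_k),$$
where $S_k$ is the random state of the environment. It then exchanges information with its neighbors.

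### 1.2 Function Classes

Fix $0<\lambda<L$, and put $\kappa=L/\lambda$, $m=(L+\lambda)/2$ and $\delta=(L-\lambda)/2$. We use two classes.

- $\mathcal C_{sc}$ contains the $\lambda$-strongly convex functions with $L$-Lipschitz gradient.
- The sector class $\mathcal C_{sec}$ contains the functions whose gradient is Lipschitz, with any constant, and which satisfy, for some $x^*$,
$$\|\nabla f(x)-m(x-x^*)\|\le\delta\|x-x^*\|,\qquad\forall x\in\mathbb R^d.\tag{1}$$

Condition (1) is the sector condition used by Lessard et al. (2016). We have $\mathcal C_{sc}\subset\mathcal C_{sec}$, since $\nabla f-m\,\mathrm{id}$ is $\delta$-Lipschitz for $f\in\mathcal C_{sc}$.

The rate analysis of Mhanna and Assaad (2022) uses strong convexity through $\langle\nabla f(x),x-x^*\rangle\ge\lambda_0\|x-x^*\|^2$. If the gradient is $L_0$-Lipschitz with $L_0>\lambda_0$, this inequality implies (1) with $m=L_0^2/\lambda_0$ and $\delta^2=m^2-L_0^2$. Conversely, (1) implies it with $\lambda_0=\lambda$.

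### 1.3 Related Work

The closest work is Mhanna and Assaad (2022). Their algorithm, 1P-DSGT, inserts a one-point estimate into stochastic gradient tracking (Pu and Nedić, 2021). They prove almost sure convergence without a rate, and $\mathbb E\|\bar x_k-x^*\|^2=O(1/\sqrt k)$. They assume bounded iterates, Lipschitz local functions with continuous Hessians, and $\nabla F_i(x^*)=0$ for every $i$.

Sahu et al. (2018) and Li and Assaad (2021) obtain the same exponent on random and time-varying networks. Akhavan et al. (2021) bound the expected objective error by $O(d/((1-\rho_w)\sqrt k))$, where $1-\rho_w$ is the spectral gap. They use two queries per step on a compact domain, and allow noise that is not centered.

In the centralized problem with $T$ queries and fixed curvature bounds, the minimax expected error has order $d/\sqrt T$ (Polyak and Tsybakov, 1990; Shamir, 2013; Akhavan et al., 2024). Zhang et al. (2026) and Loginov et al. (2026) settle the dimension dependence under higher smoothness. These minimax results concern expectations and hold up to constant factors.

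Laws of the iterated logarithm are known for particular stochastic approximation recursions (Gaposhkin and Krasulina, 1974; Ruppert, 1982; Mokkadem and Pelletier, 2005). They rely on a linearization at the solution and do not bound what other methods can achieve. With gradient feedback, Chen et al. (2025) and Pham et al. (2025) prove time-uniform bounds of order $\log\log k/k$ and show that this order is tight. We know of no earlier minimax law of the iterated logarithm for noisy function values, even for one agent.

| Method | Queries per agent and step | Expected error | Almost sure squared error |
|---|---|---|---|
| Akhavan et al. (2021) | 2 | $d/((1-\rho_w)\sqrt k)$ | not given |
| Mhanna and Assaad (2022) | 1 | $1/\sqrt k$, if iterates are bounded | $o(1)$, if iterates are bounded |
| This paper (two tunings) | 1 | $d/\sqrt{nk}$ | $\sqrt{d\log\log k/(nk)}$, optimal |

*Table 1: Orders of convergence for fixed $\lambda$, $L$ and $\sigma$.*

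### 1.4 Contributions

Our main results are the almost sure rate in Theorem 4 and the matching lower bounds in Theorem 6. Theorem 5 sharpens the mean-square rate. The upper bounds need none of the four assumptions of Mhanna and Assaad listed above.

The upper bound rests on a pathwise energy inequality that replaces linearization. The lower bound hides perturbations at infinitely many random scales inside one fixed objective.

Several ingredients are borrowed:

- the spherical estimate (Flaxman et al., 2005) and the subtraction of past observations (compare Zhang et al., 2022);
- expanding truncations (Chen et al., 1999; Lei and Chen, 2014);
- iterate averaging (Polyak and Juditsky, 1992; Dippon and Renz, 1997);
- the truncation argument of de Acosta (1983);
- localized perturbations of a quadratic (Polyak and Tsybakov, 1990; Zhang et al., 2026).

Testing across many time scales goes back to Farrell (1964). Korostelev (1996) obtained exact minimax constants from large deviations in regression.

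### 1.5 Notation

Bold letters stack the agents' vectors as rows, and a bar denotes the average over agents. The norm is Euclidean for vectors and Frobenius for stacked vectors. We write
$$u_k=\bar x_k-x^*,\qquad \Delta_k=\|\mathbf x_k-\mathbf 1\bar x_k\|,\qquad \ell_k=\log\log(k+16),\qquad V=d\sigma^2/n .$$
Also $a_+=\max(a,0)$, and $C$ is a constant that may change from line to line.

### 1.6 Basic Assumptions

**Assumption 1** (on the graph). The mixing matrix $W$ is doubly stochastic and supported on the graph, and $\rho_w=\|W-\frac1n\mathbf 1\mathbf 1^T\|_2<1$.

**Assumption 2** (on the objective). Each $\nabla F_i$ is Lipschitz, and $\mathcal F\in\mathcal C_{sec}$.

**Assumption 3** (on the noise). The states $S_k$ are i.i.d. Each $\xi_i$ is measurable, and $\mathbb E\xi_i(x,S)=0$. There are $q\ge0$ and $\Lambda(S)\ge1$ with
$$|\xi_i(x,S)|\le(1+\|x\|)^q\Lambda(S),\qquad \mathbb E\Lambda(S)^2<\infty .$$
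The map $x\mapsto\xi_i(x,S)$ is continuous in $L^2$ at $x^*$, and $\frac1n\sum_i\mathbb E\xi_i(x^*,S)^2\le\sigma^2$, where $\sigma>0$.

We write $\Lambda_k=\Lambda(S_k)$. The noise may be correlated across agents. Assumption 3 covers the observations $f_i(x,S)+\zeta_i$ of Mhanna and Assaad under the second-moment conditions used in their proofs, provided the additive noise is i.i.d. in time.

## 2. Distributed Stochastic Gradient-Tracking Method

Let $\Pi_k$ be the projection onto $\{\|x\|\le\log(k+1)\}$. Let the $\Phi_{i,k}$ be uniform on the unit sphere, independent of each other and of the states. Let $\mu_{i,k}$ be the mean of $Y_{i,1},\dots,Y_{i,k-1}$, with $\mu_{i,1}=0$. Agent $i$ forms
$$p_{i,k}=\Pi_kx_{i,k},\qquad z_{i,k}=p_{i,k}+\gamma_k\Phi_{i,k},\qquad g_{i,k}=\frac d{\gamma_k}(Y_{i,k}-\mu_{i,k})\Phi_{i,k}.$$

### 2.1 The Algorithm

Start from any deterministic $\mathbf x_1$, with $\mathbf y_0=\mathbf g_0=0$, and iterate
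$$\begin{aligned}\mathbf y_k&=W\mathbf y_{k-1}+\mathbf g_k-\mathbf g_{k-1},\\ \mathbf x_{k+1}&=W\big(\mathbf x_k-\alpha_k\mathbf y_k-m\alpha_k(\mathbf x_k-\mathbf p_k)\big).\end{aligned}\tag{2}$$
Only the query centers are projected. The last term compensates for this projection in a way that preserves the sector inequality.

**Assumption 4** (on the step sizes). The sequences $\alpha_k,\gamma_k$ are positive and deterministic, with $\alpha_k=k^{-1+o(1)}$, $\sum_k\alpha_k=\infty$ and $\gamma_k=k^{-1/4+o(1)}$.

Assumptions 1–3 are in force throughout. All tunings below use only $\lambda,L,\sigma,n$ and $d$.

### 2.2 Convergence Results

**Theorem 1.** Under Assumption 4, almost surely $x_{i,k}\to x^*$ and $\mu_{i,k}\to F_i(x^*)$ for every $i$.

Proof: See Appendix C.

### 2.3 Convergence Rate

Let $\psi(t)=m-\delta\sqrt{1+t^2}$ and $\varphi(t)=t\,\psi(t)_+$. The rates are governed by
$$c_0=\max_{t>0}\varphi(t),\qquad c_*^2=\max_{t>0}\int_0^1\varphi(ts^{-1/4})^2\,ds .$$
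Both maximized functions are continuous and tend to zero at $0$ and at $\infty$. Let $t_0$ and $t_*$ be respective maximizers. Solving $\varphi'(t_0)=0$ gives
$$q_0:=\sqrt{1+t_0^2}=\frac{m+\sqrt{m^2+8\delta^2}}{4\delta},\qquad \psi_0:=\psi(t_0)=\frac{\delta t_0^2}{q_0},\qquad c_0=t_0\psi_0.\tag{3}$$

**Lemma 2.** We have $0.92\,c_0\le c_*<c_0$, and
$$\frac{3\sqrt3}{4}\,\frac{\kappa-1}{\lambda\sqrt\kappa}\le\frac1{c_0}\le\Big(1+\frac1\kappa\Big)\frac{3\sqrt3}{4}\,\frac{\kappa-1}{\lambda\sqrt\kappa}.$$

Proof: See Appendix D.1.

#### 2.3.1 General Form of $\gamma_k$

Consider step sizes with
$$\alpha_k=\frac{\sqrt{\ell_k}}{mk},\qquad \gamma_k^4\asymp\frac{\ell_k}k,\qquad \frac{\gamma_{k+1}}{\gamma_k}=1+O(1/k).\tag{4}$$
For $r\ge0$ and $b>0$, define
$$\Psi(r)=mr-\delta\sqrt{1+r^2},\qquad H(r)=\Psi(r)_+^2,\qquad h_b(r)=\max_{0\le p\le b}\big(2p\Psi(r)-p^2\big).$$
Thus $h_b=H$ where $\Psi\le b$, and $h_b=2b\Psi-b^2$ elsewhere. The next result limits the time that the iterates can spend far from $x^*$.

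**Theorem 3** (energy inequality). Under (4), for all $b>0$ and $\theta\in(0,1)$, almost surely
$$\limsup_{K\to\infty}\frac1{\ell_K}\sum_{\theta K\le k\le K}\gamma_k^4\,h_b\big(\|u_k\|/\gamma_k\big)\le2V .$$

Proof: See Appendix D.2.

#### 2.3.2 Special Cases of $\alpha_k$ and $\gamma_k$

For estimates $\hat x_k$ and an infinite set $\mathcal T\subset\mathbb N$ of reporting times, put
$$\mathcal L_{\mathcal T}(\hat x)=\limsup_{k\to\infty,\ k\in\mathcal T}\sqrt{\frac{nk}{2\ell_k}}\;\|\hat x_k-x^*\|^2 .$$
We consider $\mathcal T=\mathbb N$ and the set $\mathcal K$ of checkpoints $K_j=(j!)^2$.

**Theorem 4** (almost sure rate). Let $\alpha_k=\sqrt{\ell_k}/(mk)$.

(a) Take $\gamma_k=t_*\big(2V\ell_k/(c_*^2k)\big)^{1/4}$. With $r(s)=s^{1/4}/t_*$ and $\omega(s)=r(s)H'(r(s))/s$, let agent $i$ report
$$\hat x_{i,K}=\frac{\sum_{k\le K}\omega(k/K)\,x_{i,k}}{\sum_{k\le K}\omega(k/K)} .$$
Then $\mathcal L_{\mathbb N}(\hat x_i)\le\sigma\sqrt d/c_*$ almost surely.

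(b) For each $\theta\in(0,1)$ there is a sequence $\gamma_k$ such that the plain average $\hat x_{i,K}$ of $x_{i,k}$ over $\theta K\le k\le K$ satisfies $\mathcal L_{\mathcal K}(\hat x_i)\le\sigma\sqrt d/(c_0\sqrt{1-\theta})$ almost surely.

Proof: See Appendix D.3.

**Theorem 5** (mean-square rate). Let $\Upsilon=d\sigma/(c_0\sqrt{2n})$, $\alpha_k=1/(2\psi_0k)$ and $\gamma_k^2=t_0^2\Upsilon/\sqrt k$. Then, for every $i$,
$$\limsup_{k\to\infty}\sqrt k\;\mathbb E\|x_{i,k}-x^*\|^2\le\Upsilon .$$
Moreover, $\mathbb E\sum_{k\le K}\big(\mathcal F(\bar x_k)-\mathcal F(x^*)\big)\le(1+o(1))L\Upsilon\sqrt K$.

Proof: See Appendix D.4.

In both theorems $d$ is fixed as $k\to\infty$. The factor $\sqrt{d\,\ell_k}$ of Theorem 4 exceeds the factor $d$ of Theorem 5 only once $\ell_k>d$.

### 2.4 Lower Bounds

A *centralized method* makes $n$ queries per iteration and then reports $\hat x_k$. Each query and report may depend measurably on an independent seed and on all earlier answers. Algorithm (2), with any one agent's report, is a special case.

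Let $\mathfrak C_d(\mathcal C,\mathcal T)$ be the infimum of the numbers $A$ such that some centralized method has $\mathcal L_{\mathcal T}\le A$ almost surely on every instance satisfying Assumptions 2–3 with $\mathcal F\in\mathcal C$.

**Theorem 6** (optimality). For fixed $\lambda<L$:

(a) $\displaystyle\lim_{d\to\infty}\frac{\mathfrak C_d(\mathcal C_{sec},\mathbb N)}{\sigma\sqrt d}=\frac1{c_*}$.

(b) $\displaystyle\lim_{d\to\infty}\frac{\mathfrak C_d(\mathcal C_{sc},\mathcal K)}{\sigma\sqrt d}=\frac1{c_0}$. Consequently,
$$(0.92-o(1))\frac{\sigma\sqrt d}{c_*}\le\mathfrak C_d(\mathcal C_{sc},\mathbb N)\le\frac{\sigma\sqrt d}{c_*}.$$

(c) There is a universal $c>0$ such that, for all $d\ge1$ and $\kappa>1$,
$$c\,\frac\sigma\lambda\Big(1-\frac1\kappa\Big)\sqrt{d\min(\kappa,d)}\le\mathfrak C_d(\mathcal C_{sc},\mathbb N)\le3\,\frac\sigma\lambda\Big(1-\frac1\kappa\Big)\sqrt{d\kappa}.$$

Proof: See Appendix E.

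The lower bounds use identical local functions and Gaussian noise. For each method they give one fixed objective on which it fails with probability one. That objective has a Lipschitz gradient but need not be twice differentiable at $x^*$.

## 3. Conclusion

One query per agent and iteration suffices for the optimal almost sure rate $\sqrt{\log\log k/(nk)}$, and the network does not affect the limiting constant. We have not determined the exact constant in fixed dimension, its order when $\kappa\gg d$, or the remaining factor $1.09$ in Theorem 6(b). Our bounds are asymptotic, and we do not estimate the length of the transient.

## Appendix A. Estimated Gradient

Suppose Assumption 4 holds. Let $\mathcal H_k$ be generated by the perturbations and states before iteration $k$, and let $U$ be uniform in the unit ball. The baseline $\mu_{i,k}$ is $\mathcal H_k$-measurable, so the divergence theorem gives
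$$\mathbb E[g_{i,k}\mid\mathcal H_k]=\mathbb E_U\nabla F_i(p_{i,k}+\gamma_kU).$$
Since $\bar y_k=\bar g_k$, averaging (2) yields
$$u_{k+1}=u_k-\alpha_kG_k-\frac{\alpha_k}{\gamma_k}e_k,\tag{5}$$
where
$$G_k=\frac1n\sum_i\big[\mathbb E_U\nabla F_i(p_{i,k}+\gamma_kU)+m(x_{i,k}-p_{i,k})\big],\qquad e_k=\gamma_k\big(\bar g_k-\mathbb E[\bar g_k\mid\mathcal H_k]\big).$$

**Drift.** For all $k$ with $\log(k+1)\ge\|x^*\|$,
$$\|G_k-mu_k\|\le\delta\sqrt{\|u_k\|^2+\gamma_k^2}+C\Delta_k.\tag{6}$$
Indeed, replacing every $x_{i,k}$ by $\bar x_k$ changes $G_k$ by at most $C\Delta_k$. With $p=\Pi_k\bar x_k$, the vector $G_k-mu_k$ then becomes
$$\mathbb E_U\big[\nabla\mathcal F(p+\gamma_kU)-m(p+\gamma_kU-x^*)\big].$$
By (1), its norm is at most $\delta(\|p-x^*\|^2+\gamma_k^2)^{1/2}$. Finally, $\|p-x^*\|\le\|u_k\|$.

**Consensus.** Let $\Delta'_k=\|\mathbf y_k-\mathbf 1\bar y_k\|$. Once $m\alpha_k\le1$, (2) gives
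$$\Delta_k'\le\rho_w\Delta'_{k-1}+\|\mathbf g_k\|+\|\mathbf g_{k-1}\|,\qquad \Delta_{k+1}\le\rho_w\Delta_k+\alpha_k\big(\Delta_k'+m\|\mathbf p_k\|\big).\tag{7}$$
Unrolling a recursion $0\le a_{k+1}\le\rho_wa_k+O(\beta_k)$ with $\beta_{k+1}/\beta_k\to1$ gives $a_k=O(\beta_k)$. The same holds with $o$ in place of $O$.

The queries have norm $O(\log(k+1))$, so $|Y_{i,k}|\le k^{o(1)}\Lambda_k$. Hence $\mathbb E\|\mathbf g_k\|^2\le k^{1/2+o(1)}$. Taking $L^2$ norms in (7), we obtain
$$\mathbb E\|e_k\|^2\le k^{o(1)},\qquad\mathbb E\Delta_k^2\le k^{-3/2+o(1)}.\tag{8}$$

## Appendix B. Stochastic Noise

Write $\gamma_k\bar g_k=e_k^*+e_k^\circ$, where $e_k^*=\frac dn\sum_i\xi_i(x^*,S_k)\Phi_{i,k}$. The vector $e_k^*$ is centered and independent of $\mathcal H_k$. Its covariance is at most $VI$, because the $\Phi_{i,k}$ are independent and centered with covariance $I/d$.

Put $\varepsilon_k^2=\mathbb E[\|e_k^\circ\|^2\mid\mathcal H_k]$. For any $\mathcal H_k$-measurable vector $a$, Minkowski's inequality gives
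$$\mathbb E[\langle a,e_k\rangle^2\mid\mathcal H_k]\le(\sqrt V+\varepsilon_k)^2\|a\|^2.\tag{9}$$
Moreover,
$$\varepsilon_k^2\le C\sum_i\Big((\mu_{i,k}-F_i(x^*))^2+\mathbb E[\Gamma_i(z_{i,k})\mid\mathcal H_k]\Big),\tag{10}$$
where $\Gamma_i(x)=(F_i(x)-F_i(x^*))^2+\mathbb E(\xi_i(x,S)-\xi_i(x^*,S))^2$. The function $\Gamma_i$ grows at most polynomially and tends to zero at $x^*$.

**Lemma 7.** Let $N_k$ be $\mathcal H_{k+1}$-measurable with $\mathbb E[N_k\mid\mathcal H_k]=0$. Suppose $|N_k|\le C_k\Lambda_k$, where $C_k$ is $\mathcal H_k$-measurable and $\sup_kC_k<\infty$ almost surely. Let $a_{k,j}$ be deterministic, with $\max_{k\le2^j}|a_{k,j}|=O(2^{-j/2}\sqrt{\log j})$. For every $\epsilon>0$, almost surely for all large $j$,
$$\sum_{k\le2^j}a_{k,j}N_k\le(1+\epsilon)\Big(\frac12\sum_{k\le2^j}a_{k,j}^2\,\mathbb E[N_k^2\mid\mathcal H_k]+\log j\Big).$$

*Proof.* By considering $N_k\mathbb 1\{C_k\le C\}$ for each integer $C$, we may assume $C_k\le C$. For $\eta>0$, let $A_k=\{\Lambda_k\le\eta\sqrt{k/\ell_k}\}$ and
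$$N_k'=N_k\mathbb 1_{A_k}-\mathbb E[N_k\mathbb 1_{A_k}\mid\mathcal H_k].$$
Since $k/\ell_k$ increases and $\ell_{2^j}\sim\log j$, we have $|a_{k,j}N'_k|=O(\eta)$ uniformly in $k\le 2^j$. Choose $\eta$ so that $e^x\le1+x+(1+\epsilon)x^2/2$ on this range. Successive conditioning then gives
$$\mathbb E\exp\sum_{k\le2^j}\Big(a_{k,j}N_k'-\frac{1+\epsilon}2a_{k,j}^2\,\mathbb E[N_k^2\mid\mathcal H_k]\Big)\le1 .$$
By Markov's inequality and Borel–Cantelli, the exponent is eventually at most $(1+\epsilon/2)\log j$.

For the remainder, use $\sum_{k\le K}(k\ell_k)^{-1/2}\le C\sqrt{K/\ell_K}$ to get
$$\sum_k\frac{\mathbb E|N_k-N_k'|}{\sqrt{k\ell_k}}\le C\,\mathbb E\Big[\Lambda\sum_{k:\,\eta\sqrt{k/\ell_k}<\Lambda}\frac1{\sqrt{k\ell_k}}\Big]\le\frac C\eta\,\mathbb E\Lambda^2<\infty .$$
Kronecker's lemma gives $\sum_{k\le K}|N_k-N_k'|=o(\sqrt{K\ell_K})$ almost surely. The remainder therefore contributes $o(\log j)$. ∎

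## Appendix C. Proof of Convergence

We have $2\|u\|\sqrt{\|u\|^2+\gamma^2}\le q_0\|u\|^2+(\|u\|^2+\gamma^2)/q_0$. Together with (3) and (6), this gives
$$2\langle u_k,G_k\rangle\ge3\psi_0\|u_k\|^2-\frac{\psi_0}{t_0^2}\gamma_k^2-C\Delta_k\|u_k\| .$$
Also, $C\Delta_k\|u_k\|\le k^{-1/4}\|u_k\|^2+C^2k^{1/4}\Delta_k^2$ and $\|G_k\|^2\le C(\|u_k\|^2+\gamma_k^2+\Delta_k^2)$. Squaring (5), we find for large $k$, with deterministic $o(1)$ terms,
$$\begin{aligned}\mathbb E[\|u_{k+1}\|^2\mid\mathcal H_k]\le{}&\big(1-(3\psi_0-o(1))\alpha_k\big)\|u_k\|^2+\Big(\frac{\psi_0}{t_0^2}+o(1)\Big)\alpha_k\gamma_k^2\\&+C\alpha_kk^{1/4}\Delta_k^2+\frac{\alpha_k^2}{\gamma_k^2}\mathbb E[\|e_k\|^2\mid\mathcal H_k].\end{aligned}\tag{11}$$
By (8), the last three terms have expectations at most $k^{-3/2+o(1)}$.

We use the theorem of Robbins and Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbb E[X_{k+1}\mid\mathcal H_k]\le X_k-A_k+B_k$ and $\sum B_k<\infty$ almost surely, then almost surely $X_k$ converges and $\sum A_k<\infty$.

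Thus $\|u_k\|$ converges and $\sum\alpha_k\|u_k\|^2<\infty$, which forces $u_k\to0$. By (8), $\sum\Delta_k^2<\infty$ almost surely. Hence $x_{i,k}$, $p_{i,k}$ and $z_{i,k}$ all tend to $x^*$.

The variables $\xi_i(z_{i,k},S_k)$ are martingale differences with second moments at most $k^{o(1)}$. Their averages therefore tend to zero almost surely and in $L^2$. So $\mu_{i,k}\to F_i(x^*)$, which proves Theorem 1. By (10), we also have $\varepsilon_k\to0$ almost surely. ∎

## Appendix D. Convergence Rate

### D.1 Proof of Lemma 2

Write
$$\psi(t)=\frac{\lambda L-\delta^2t^2}{m+\delta\sqrt{1+t^2}}.$$
Where $\psi\ge0$, the denominator lies in $[L,L+\lambda]$. The maximum of $t(\lambda L-\delta^2t^2)$ is $2(\lambda L)^{3/2}/(3\sqrt3\,\delta)$. This gives the bounds on $c_0$.

Since $\varphi$ has bounded support, $c_*<c_0$. Next, $\psi(t_0y)$ is convex in $y^2$. Its tangent at $y^2=1$ and (3) give $\varphi(t_0y)\ge c_0\,y(3-y^2)_+/2$. Taking $t=t_0\sqrt{3/5}$ in the definition of $c_*$,
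$$\frac{c_*^2}{c_0^2}\ge\frac{27}4\int_{1/25}^1\frac1{5\sqrt s}\Big(1-\frac1{5\sqrt s}\Big)^2ds=\frac{27}4\Big(\frac{48}{125}-\frac4{25}\log5\Big)>0.85>0.92^2.\qquad∎$$

### D.2 Proof of Theorem 3

In this proof, $O$ and $o$ refer to almost every sample path.

**Step 1: consensus.** By Theorem 1, $\gamma_k\|\mathbf g_k\|+\|e_k\|\le C_k\Lambda_k$, with $C_k$ as in Lemma 7. Square integrability gives $\Lambda_k=o(\sqrt k)$, and (4) gives $\alpha_k/\gamma_k^2\asymp k^{-1/2}$. So (7) yields $\Delta_k'=o(\sqrt k/\gamma_k)$, and then
$$\Delta_k=o(\gamma_k).\tag{12}$$

**Step 2: a Lyapunov function.** Put
$$\pi(r)=\min(\Psi(r)_+,b),\qquad P(w)=\int_0^{\|w\|}\pi(r)\,dr .$$
We have $\lambda\le\Psi'\le m$ and $\pi(r)\le mr$. Hence $\nabla P(w)=\pi(\|w\|)w/\|w\|$ is $m$-Lipschitz and bounded by $b$. Furthermore,
$$h_b=2\pi\Psi-\pi^2\ge0,\qquad 1+r\le C(1+h_b(r)).\tag{13}$$

Let $w_k=u_k/\gamma_k$, $r_k=\|w_k\|$, $\pi_k=\pi(r_k)$ and $N_k=-\langle\nabla P(w_k),e_k\rangle$. By (6) and (12),
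$$\langle\nabla P(w_k),G_k/\gamma_k\rangle\ge\pi_k\Psi(r_k)-o(1),\qquad\|G_k/\gamma_k\|=O(1+r_k).$$
Also $\alpha_kr_k\to0$, because $u_k\to0$. For $\tilde w_k=u_{k+1}/\gamma_k$, the smoothness of $P$ and (5) give
$$P(\tilde w_k)\le P(w_k)-\alpha_k\pi_k\Psi(r_k)+\frac{\alpha_k}{\gamma_k^2}N_k+o(\alpha_k)(1+r_k)+O(\Lambda_k^2/k).\tag{14}$$

**Step 3: summation.** Fix $j$. Put $\chi_k=\min\{1,k/(\theta2^{j-1})\}$ and $a_k=\chi_k\gamma_k^4/\alpha_k$. Uniformly in $j$, we have $a_{k+1}/a_k=1+O(1/k)$. Moreover, $w_{k+1}=(1+O(1/k))\tilde w_k$ and $\|\tilde w_k\|=O(1+r_k)$. Since $P$ is $b$-Lipschitz and $1/k=o(\alpha_k)$,
$$a_{k+1}P(w_{k+1})\le a_k\big[P(\tilde w_k)+o(\alpha_k)(1+r_k)\big].$$
Insert (14) and sum over $k\le2^j$. The terms in $P$ telescope, with $P\ge0$ and $a_1P(w_1)=O(1)$. Since $a_k/k=O(2^{-j}\sqrt{\log j})$, the strong law gives $\sum a_k\Lambda_k^2/k=O(\sqrt{\log j})$. Therefore
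$$\sum_{k\le2^j}\chi_k\gamma_k^4\big[\pi_k\Psi(r_k)-o(1)(1+r_k)\big]\le\sum_{k\le2^j}\chi_k\gamma_k^2N_k+O(\sqrt{\log j}).\tag{15}$$
Here $o(1)$ is a sequence in $k$ that does not depend on $j$.

**Step 4: the martingale.** We have $\chi_k\gamma_k^4\le C2^{-j}\log j$, so Lemma 7 applies with $a_{k,j}=\chi_k\gamma_k^2/V$. By (9) and $\varepsilon_k\to0$, eventually
$$\sum_{k\le2^j}\chi_k\gamma_k^2N_k\le(1+\epsilon)\Big[\frac12\sum_{k\le2^j}(1+o(1))\chi_k\gamma_k^4\pi_k^2+V\log j\Big].$$
Combine this with (13) and (15), using $\pi_k\le b$ and $\sum\chi_k\gamma_k^4\le C\log j$. The $o(1)$ terms are below $\epsilon$ except at finitely many $k$, which contribute $O(1)$. Hence, for large $j$,
$$(1-C\epsilon)\sum_{k\le2^j}\chi_k\gamma_k^4h_b(r_k)\le(2V+C\epsilon)\log j,$$
with $C$ independent of $\epsilon$. If $2^{j-1}<K\le2^j$, then $\chi_k=1$ on $[\theta K,K]$ and $\ell_K\sim\log j$. Letting $\epsilon\to0$ completes the proof. ∎

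### D.3 Proof of Theorem 4

The function $H$ is continuously differentiable and convex. Indeed, where $\Psi>0$, with $y=r/\sqrt{1+r^2}$,
$$H''(r)=2m^2+2\delta^2-2m\delta(3y-y^3)\ge2\lambda^2 .$$
Given $\bar r>0$, take $b=m^2\bar r/\lambda$. Where $\Psi\le b$ we have $h_b=H$. Beyond that point, $h_b'\ge2b\lambda\ge H'(\bar r)$. Therefore
$$h_b(r)\ge H(r')+H'(r')(r-r')\qquad\text{for all }r\ge0\text{ and }0\le r'\le\bar r.\tag{16}$$

**(a)** Let $\varrho_k=\gamma_k/t_*$. Since $\psi(t_*)>0$, there is $\theta\in(0,1)$ with $\Psi(r(\theta))=0$. The weight $\omega$ is continuous, zero on $(0,\theta]$ and positive on $(\theta,1]$.

Take $\bar r=1/t_*$. Theorem 3 and the identity $\varphi(t)^2=t^4H(1/t)$ give
$$\limsup_{K\to\infty}\sum_{\theta K\le k\le K}\frac{h_b(r_k)}k\le\frac{c_*^2}{t_*^4}=\int_\theta^1H(r(s))\frac{ds}s .$$
Apply (16) with $r'=r(k/K)$. The Riemann sums of $H(r(s))/s$ converge to the right-hand side, so
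$$\limsup_{K\to\infty}\sum_{\theta K\le k\le K}\frac{H'(r(k/K))\,r_k}k\le\int_\theta^1\omega(s)\,ds .$$
Uniformly on the window, $r_k=(1+o(1))\,r(k/K)\|u_k\|/\varrho_K$. So the $\omega$-weighted mean of $\|u_k\|$ is at most $(1+o(1))\varrho_K$. By (12), the same bound holds for $\|\hat x_{i,K}-x^*\|$. Finally,
$$\varrho_K^2=\frac{\sigma\sqrt d}{c_*}\sqrt{\frac{2\ell_K}{nK}} .$$

**(b)** Let $\varrho_K^4=2V\ell_K/((1-\theta)c_0^2K)$. For large $j$, set $\gamma_k=t_0\varrho_{K_j}$ on $[\theta K_j,K_j]$. Between these windows, interpolate $\log\gamma_k$ linearly in $\log k$. This satisfies (4), because $\ell_{K_{j+1}}\sim\ell_{K_j}$.

By Theorem 3, the mean of $h_b(r_k)$ over the $j$-th window is at most $c_0^2/t_0^4+o(1)=H(1/t_0)+o(1)$. By (16) with $r'=\bar r=1/t_0$, the mean of $r_k$ is at most $1/t_0+o(1)$. Together with (12), this gives $\|\hat x_{i,K_j}-x^*\|\le(1+o(1))\varrho_{K_j}$. ∎

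### D.4 Proof of Theorem 5

Let $D_k=\mathbb E\|u_k\|^2$. By (8) and (11),
$$D_{k+1}\le\Big(1-\frac{3/2-o(1)}k\Big)D_k+k^{-3/2}\Big(\frac\Upsilon2+\frac{\mathbb E\|e_k\|^2}{4c_0^2\Upsilon}+o(1)\Big).$$
Chung's lemma (1954) states that if $D_{k+1}\le(1-a/k)D_k+Bk^{-1-p}$ for large $k$, with $a>p>0$, then $\limsup k^pD_k\le B/(a-p)$.

A first application gives $D_k=O(k^{-1/4})$, and so $\mathbb E\|z_{i,k}-x^*\|^2=O(k^{-1/4})$. Since $\Gamma_i(z_{i,k})\le k^{o(1)}$ deterministically, Markov's inequality gives $\mathbb E\Gamma_i(z_{i,k})\to0$. It follows that $\mu_{i,k}\to F_i(x^*)$ in $L^2$. By (9) and (10),
$$\limsup_k\mathbb E\|e_k\|^2\le dV=2c_0^2\Upsilon^2 .$$
A second application, with $p=1/2$, gives $\limsup\sqrt kD_k\le\Upsilon$. By (8), this bound passes to each agent. The regret bound follows because (1) implies $\mathcal F(x)-\mathcal F(x^*)\le\frac L2\|x-x^*\|^2$. ∎

## Appendix E. Lower Bounds

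The upper bounds in Theorem 6 follow from Theorem 4 and Lemma 2. For the lower bounds, take $F_i=\mathcal F$ and independent $N(0,\sigma^2)$ noise.

### E.1 From One Perturbation to an Almost Sure Bound

Let $\mathsf e=(1,0,\dots,0)$. Here $x_1$ denotes the first coordinate of $x$, and $\Phi$ is uniform on the unit sphere.

A *bump* is a compactly supported function $B$ with Lipschitz gradient, depending only on $x_1$ and $\|x\|$, together with a number $M>0$. We require that
$$f(x)=\tfrac M2\|x\|^2+B(x)$$
equal $\frac M2\|x-\mathsf e\|^2+\text{const}$ near $\mathsf e$. It is a $\mathcal C_{sc}$-bump if $f\in\mathcal C_{sc}$. It is a $\mathcal C_{sec}$-bump if $f$ satisfies (1) with some $\delta'<\delta$ in place of $\delta$.

For a unit vector $v$, define $B_v$ by replacing $x_1$ with $\langle v,x\rangle$. Given a bounded measurable $B_0:[0,\infty)\to\mathbb R$, put
$$\beta(t)=\mathbb E\max_\pm\big(B(\pm t\Phi)-B_0(t)\big)^2 .$$

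**Lemma 8.** Let $B$ be a $\mathcal C$-bump and $\mathcal J>0$. Assume one of the following:

- (I) $\mathcal T=\mathcal K$ and $\sup_t\beta(t)\le\mathcal J$.
- (II) $\mathcal T=\mathbb N$, $B_0=0$ and $\sup_t\int_0^1\beta(ts^{-1/4})\,ds\le\mathcal J$.

Then, for every centralized method and every $0<A<\sigma/\sqrt{\mathcal J}$, there is $\mathcal F\in\mathcal C$ on which $\mathcal L_{\mathcal T}\ge A$ almost surely.

*Proof.* Choose $\epsilon>0$ with $(1+\epsilon)(1+2\epsilon)A^2\mathcal J\le\sigma^2$, and let $J=e^{1/\epsilon}$.

**Step 1: a random objective.** Let $j_0$ be large. For $j\ge j_0$, draw independently a uniform unit vector $v_j$ and a time $\tau_j$. In case (I), $\tau_j=K_j$. In case (II), $\tau_j$ has density $1/(\tau\log J)$ on $[K_j,JK_j]$. Starting from $x^{(j_0-1)}=0$ and $f_{j_0-1}=\frac M2\|x\|^2$, define
$$\varrho_j^4=\frac{2A^2\log j}{n\tau_j},\qquad x^{(j)}=x^{(j-1)}+\varrho_jv_j,\qquad f_j(x)=f_{j-1}(x)+\varrho_j^2B_{v_j}\Big(\frac{x-x^{(j-1)}}{\varrho_j}\Big).$$
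Let $\mathcal F=\lim f_j$ and $x^*=\lim x^{(j)}$. Since $\varrho_{j+1}/\varrho_j\to0$ uniformly, the gradients converge uniformly and $\|x^*-x^{(j)}\|\le2\varrho_{j+1}$.

Take $R>2$ such that the support of $B$ lies in $\{\|x\|<R\}$. Let $U_j$ be the closed ball of radius $R\varrho_j$ about $x^{(j-1)}$. For $j_0$ large, induction shows that $U_{j+1}\subset U_j$, and that $f_j=\frac M2\|x-x^{(j)}\|^2+\text{const}$ near $U_{j+1}$.

On $U_j\setminus U_{j+1}$, the function $\mathcal F=f_j$ is therefore a rescaled copy of $f$ with minimizer $x^{(j)}$, up to a constant. For $j=j_0$ this also holds outside $U_{j_0}$. Each $f_j$ inherits the almost-everywhere Hessian bounds of $f$. Hence $\nabla\mathcal F$ is Lipschitz and vanishes at $x^*$, and $\mathcal F\in\mathcal C_{sc}$ if $f\in\mathcal C_{sc}$.

For a $\mathcal C_{sec}$-bump, choose $R$ at the outset so that $\delta'+2m/R\le\delta(1-2/R)$. On the $j$-th region we have $\|x^*-x^{(j)}\|\le\frac2R\|x-x^{(j)}\|$, so
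$$\|\nabla\mathcal F(x)-m(x-x^*)\|\le(\delta'+2m/R)\|x-x^{(j)}\|\le\delta\|x-x^*\| .$$
Thus $\mathcal F\in\mathcal C$ for both kinds of bump.

**Step 2: separating the scales.** Let $T_j=\lfloor JK_j\rfloor<K_{j+1}$, with $T_{j_0-1}=0$. Call the iterations in $(T_{j-1},T_j]$ *stage $j$*. Let $\mathbb P$ be the joint law of the parameters, the seed and the answers. Let $\mathbb Q$ be this law when stage $j$ is answered with $f_j$ in place of $\mathcal F$. The chain rule gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\sum_j\frac{nT_j}{2\sigma^2}\,\mathbb E\|\mathcal F-f_j\|_\infty^2\le C\sum_j\frac{K_j\log(j+1)}{K_{j+1}}<\infty .$$
So every $\mathbb Q$-almost sure event is $\mathbb P$-almost sure.

**Step 3: information in one stage.** Let $\mathcal G_j$ be generated by the seed, the parameters up to index $j$ and the answers up to $T_j$. Work under $\mathbb Q$, conditionally on $\mathcal G_{j-1}$. Let $\mathbb Q_0$ be the law obtained by answering stage $j$ with the reference function
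$$f_{j-1}(x)+\varrho_j^2B_0\big(\|x-x^{(j-1)}\|/\varrho_j\big).$$
In both cases (I) and (II), this function does not depend on $(\tau_j,v_j)$. So under $\mathbb Q_0$ the queries and reports are independent of $(\tau_j,v_j)$.

Let $\sigma\nu_z$ be the difference between $f_j$ and the reference function at a query $z$. Let $\eta_z$ be the standardized noise of that query under $\mathbb Q_0$. Up to iteration $\lfloor\tau_j\rfloor$, the likelihood ratio of $\mathbb Q$ to $\mathbb Q_0$ is $e^{Z-I}$, where
$$Z=\sum_z\nu_z\eta_z,\qquad I=\frac12\sum_z\nu_z^2,\qquad\mathbb E_0Z^2=2\,\mathbb E_0I .$$
The sums run over the stage-$j$ queries up to that iteration. Let $I^*$ be the larger of the values of $I$ at $v_j$ and at $-v_j$. We claim that
$$\mathbb E_0I^*\le\bar I:=(1+\epsilon)\frac{A^2\mathcal J}{\sigma^2}\log j.\tag{17}$$

After averaging over $v_j$, a query at distance $t$ from $x^{(j-1)}$ contributes at most
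$$\frac{A^2\log j}{n\sigma^2}\cdot\frac{\beta(t/\varrho_j)}{\tau_j}.$$
In case (I) there are at most $n\tau_j$ queries, and (17) follows.

In case (II), a query at iteration $k$ counts only if $\tau_j\ge k':=\max(k,K_j)$. Substitute $\tau_j=k'/s$, so that $\varrho_j$ is proportional to $s^{1/4}$. Averaging over $\tau_j$ gives
$$\mathbb E\Big[\mathbb 1\{\tau_j\ge k'\}\frac{\beta(t/\varrho_j)}{\tau_j}\Big]\le\frac{\mathcal J}{k'\log J}.$$
Since $\sum_{k\le T_j}1/k'\le1+\log J$, (17) follows again.

**Step 4: infinitely many errors.** Let $E_j=\{\|\hat x_{\lfloor\tau_j\rfloor}-x^{(j)}\|\ge\varrho_j\}\in\mathcal G_j$. For any given report, $E_j$ holds for at least one of $\pm v_j$, while $I^*$ is the same for both. Markov's and Chebyshev's inequalities give
$$\mathbb Q_0\big(E_j,\ I^*\le(1+\epsilon)\bar I,\ Z\ge-\epsilon\bar I\big)\ge\frac\epsilon{2(1+\epsilon)}-\frac2{\epsilon^2\bar I}.$$
On this event, $e^{Z-I}\ge e^{-(1+2\epsilon)\bar I}\ge1/j$. Hence $\sum_j\mathbb Q(E_j\mid\mathcal G_{j-1})=\infty$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_j$ occur almost surely under $\mathbb Q$, and so also under $\mathbb P$.

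On $E_j$, the distance from the report to $x^*$ is at least $(1-o(1))\varrho_j$. Also $\ell_{\lfloor\tau_j\rfloor}\sim\log j$. Thus $\mathbb P(\mathcal L_{\mathcal T}\ge A)=1$, and Fubini's theorem provides a fixed $\mathcal F$. ∎

### E.2 Two Auxiliary Facts

Fix a smooth $\Theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

**Large dimension.** Suppose that the support radius of $B$ and the Lipschitz constant of $\nabla B$ are bounded independently of $d\ge2$. Let $B_0(t)$ and $B_1(t)$ be the values of $B$ and $\partial_1B$ on $\{x_1=0,\ \|x\|=t\}$.

The point $t\Phi$ equals $x^0+t\Phi_1\mathsf e+O(t\Phi_1^2)$ for some $x^0$ in this set. Taylor's formula gives
$$|B(\pm t\Phi)-B_0(t)|\le t|B_1(t)||\Phi_1|+C\Phi_1^2 .$$
Since $\mathbb E\Phi_1^2=1/d$ and $\mathbb E\Phi_1^4\le3/d^2$, we have, uniformly in $t$,
$$\sqrt{d\,\beta(t)}\le t|B_1(t)|+O(d^{-1/2}).\tag{18}$$

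**Making $f$ quadratic near $\mathsf e$.** Suppose $B$ meets all requirements of a bump except the form of $f$ near $\mathsf e$. Suppose also that $\nabla f(\mathsf e)=0$, and that almost everywhere the eigenvalues of $\nabla^2f$ lie in a compact subinterval of $(\lambda,L)$. This interval contains $M$. With $s=\|x-\mathsf e\|$, put
$$f^\circ=f(\mathsf e)+\tfrac M2s^2,\qquad\Theta_\eta=\Theta(3+\eta\log s),\qquad f_\eta=f+\Theta_\eta(f^\circ-f).$$
The first two derivatives of $\Theta_\eta$ are $O(\eta/s)$ and $O(\eta/s^2)$. The function $f^\circ-f$ and its gradient are $O(s^2)$ and $O(s)$. Hence
$$\nabla^2f_\eta=(1-\Theta_\eta)\nabla^2f+\Theta_\eta MI+O(\eta).$$
For small $\eta$, the function $f_\eta$ thus defines a $\mathcal C_{sc}$-bump. These bumps converge uniformly to $B$ as $\eta\to0$, so case (I) of Lemma 8 also holds for $B$.

In E.4 and E.5 we apply the constructions with parameters $\lambda<\lambda'<L'<L$, and then let $(\lambda',L')\to(\lambda,L)$. The resulting bounds are continuous in these parameters, so we omit the primes.

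### E.3 Proof of Theorem 6(a)

Fix $\epsilon>0$, and take $\delta''<\delta'<\delta$ close to $\delta$. Smoothing $\min(m,\delta''\sqrt{1+t^2})$ from below gives a smooth $a:[0,\infty)\to[0,m]$ that is constant near $0$, equals $m$ on $[2m/\delta,\infty)$, and satisfies
$$a(t)\le\delta''\sqrt{1+t^2},\qquad t(m-a(t))\le\varphi(t)+\epsilon .$$
Let $\varsigma$ be smooth, odd and supported in $[-1,1]$, with $\varsigma'(0)=1$ and $|\varsigma'|\le1$. For $R>2m/\delta$ and $\eta<1$, set $M=m$ and
$$B(x)=\Theta(\|x\|/R)\big[\eta\,a(\|x\|)\,\varsigma(x_1/\eta)-mx_1\big].$$
We must bound $\nabla f(x)-m(x-\mathsf e)=\nabla B(x)+m\mathsf e$. There are three regions.

- If $\|x\|\ge R$, its norm is bounded independently of $R$ and $\eta$. It is therefore at most $\delta'\|x-\mathsf e\|$ for large $R$.
- If $\|x\|<R$ and $|x_1|>\eta$, it vanishes. This region contains a neighborhood of $\mathsf e$.
- If $\|x\|<R$ and $|x_1|\le\eta$, its norm is at most $\delta''\sqrt{1+\|x\|^2}+O(\eta)$. Since $\|x-\mathsf e\|^2\ge1+\|x\|^2-2\eta$, this is at most $\delta'\|x-\mathsf e\|$ for small $\eta$.

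So $B$ is a $\mathcal C_{sec}$-bump, with $R$ and $\eta$ independent of $d$. It has $B_0=0$ and $|B_1|=m-a$. By (18), case (II) of Lemma 8 holds with $\sqrt{d\mathcal J}=c_*+\epsilon+O(d^{-1/2})$. Let $d\to\infty$ and then $\epsilon\to0$. ∎

### E.4 Proof of Theorem 6(b)

Define $\vartheta\in(0,\pi/4)$ by $\tan2\vartheta=t_0$, and consider the truncated cone
$$\Omega=\Big\{x:\ -\frac\lambda{2\delta}\le x_1\le1,\ \ \|x-x_1\mathsf e\|\le(1-x_1)\tan\vartheta\Big\}.$$
Set $M=L$ and
$$\tilde B(x)=\delta\big(\operatorname{dist}(x,\Omega)^2-\|x\|^2\big)-\lambda x_1,\qquad B(x)=\Theta(\|x\|/R)\,\tilde B(x).$$
With $\Pi_\Omega$ the projection onto $\Omega$, the gradient $\nabla\tilde B(x)=-2\delta\,\Pi_\Omega x-\lambda\mathsf e$ is bounded independently of $d$. Also $\tilde B(0)=0$, and $-2\delta I\preceq\nabla^2\tilde B\preceq0$ almost everywhere.

Hence $\nabla f(\mathsf e)=0$, and the eigenvalues of $\nabla^2f$ lie within $O(1/R)$ of $[\lambda,L]$. For large $R$, the margin allowed in E.2 absorbs this error.

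Take $x$ with $x_1=0$ and $\|x\|=t$. Its projection onto $\Omega$ is the projection onto a triangle in the plane of $\mathsf e$ and $x$. The relevant side passes through $\mathsf e$ and has outer normal $(\sin\vartheta,\cos\vartheta)$. Therefore
$$(\Pi_\Omega x)_1=-\min\Big\{\frac\lambda{2\delta},\ \sin\vartheta\,(t\cos\vartheta-\sin\vartheta)_+\Big\}.$$
Using (3), we get
$$|B_1(t)|\le(m-\delta\cos2\vartheta-\delta t\sin2\vartheta)_+=\psi_0(2-t/t_0)_+ .$$
Thus $t|B_1(t)|\le c_0$. By (18), case (I) of Lemma 8 holds with $\sqrt{d\mathcal J}=c_0+O(d^{-1/2})$. This proves the limit. The second claim follows from $\mathcal L_{\mathbb N}\ge\mathcal L_{\mathcal K}$ and Lemma 2. ∎

### E.5 Proof of Theorem 6(c)

If $\kappa>2d$, pass to the subclass with $L=2d\lambda$. We may therefore assume $\kappa\le2d$. Let $a=m/\delta>1$, $M=m$, and
$$B(x)=-\delta\int_s^\infty\min\{y,(2a-y)_+\}\,dy,\qquad s=\|x-(1+a)\mathsf e\| .$$
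The radial and tangential eigenvalues of $\nabla^2B$ lie in $[-\delta,\delta]$, and $\nabla B(\mathsf e)=-m\mathsf e$. So $f\in\mathcal C_{sc}$ has minimizer $\mathsf e$.

Regard $B$ as a function of $s^2$. Its derivative lies between $0$ and $\delta(4a^2-s^2)_+/(4a^2)$. Let $B_0(t)$ be its value at $s^2=(1+a)^2+t^2$. At $x=\pm t\Phi$, the argument $s^2$ differs from this by $2ty$ in absolute value, where $y=(1+a)|\Phi_1|\le2a|\Phi_1|$. Between these arguments,
$$4a^2-s^2\le(a-1)(3a+1)+y^2-(t-y)^2\le X-(t-y)^2,\qquad X:=4a^2\Big(\frac\lambda m+\Phi_1^2\Big).$$
Hence $B(\pm t\Phi)=B_0(t)$ unless $t\le y+\sqrt X\le2\sqrt X$. In all cases,
$$|B(\pm t\Phi)-B_0(t)|\le\frac{\delta X}{4a^2}\cdot4\sqrt X\,y\le\frac{16m^2}\delta\Big(\frac\lambda m+\Phi_1^2\Big)^{3/2}|\Phi_1| .$$
We have $\mathbb E\Phi_1^8\le105/d^4$ and $1/d\le2\lambda/m$. So, with a universal $C$,
$$\sup_t\beta(t)\le\frac{Cm\lambda^3}{\delta^2d}\le\frac{4C\lambda^2\kappa}{(\kappa-1)^2d}.$$
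Case (I) of Lemma 8, in the form given in E.2, completes the proof. ∎
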